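# Semi-parametric Regression with Breakdown Point 1/2 and Optimal Noise Amplification

Claude

*Autonomous unpublished manuscript*

## Abstract

We study outlier-resistant training of the semi-parametric Gaussian-kernel model that Chaurasia et al. proposed for calibrating air-quality sensors. Their guarantee for the RESPIRE algorithm covers $k=O(\sqrt N)$ adversarial outliers among $N$ targets, for models of rank $s=O(\log N/\log\log N)$. We present CLEAR, a deterministic polynomial-time algorithm that tolerates any fixed fraction of outliers below $1/2$, at ranks up to a constant multiple of $N$. For a fixed bandwidth, it amplifies benign noise by a factor $\exp(O(1+s\sqrt{k/N}))$, and we prove that no estimator improves the order of this exponent. We also locate the sharp threshold for bounded amplification at bandwidth $h\gg1/s$. It is $k\asymp N/\min\{s^2,s^3h^2\}$, and RESPIRE itself attains it. The upper bounds assume that the independent covariates have a bounded conditional density. We show that this assumption cannot be dropped, by finding the threshold for arbitrary bounded covariates as well.

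## 1 Introduction

The response of a low-cost gas sensor is roughly linear in its electrode potentials $x_1,x_2$, with coefficients that vary with the temperature $z$. This suggests the calibration model $y\approx w_0(z)+w_1(z)x_1+w_2(z)x_2$, with the functions $w_j$ learnt in a reproducing kernel Hilbert space (RKHS). Field data contain gross errors, so it matters how many of them training can withstand.

Chaurasia et al. [1] analyze this question for their RESPIRE algorithm. They take uniform $z$, bounded $x$, a Gaussian kernel of bandwidth $h\in[\sqrt{40/\log N},1]$, and a model $\beta^*$ spanned by the top $s=O(\log N/\log\log N)$ eigenvectors of the Gram matrix. Their theorem gives $\|\hat\beta-\beta^*\|_2<\epsilon+7\|e^*\|_2$ under $k=O(\sqrt N)$ corruptions, where $e^*$ is the benign noise. The tolerated fraction of outliers thus tends to zero. The cause is that their proof compares $k$ with the $s$-th eigenvalue, which decays very fast. We work instead with the local smoothness of the eigenvectors.

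**Our Contributions.** In this overview, assume $s\ge1/h$ and write $\mu=\min\{s^2,s^3h^2\}$ and $\Gamma=\sqrt{\mu k/N}+(k/(Nh))^2$. The first two results assume that $x$ has a bounded density given $z$.

1. For any fixed $\gamma>0$, CLEAR tolerates $(1/2-\gamma)N$ outliers, converges linearly, and amplifies noise by at most $Ce^{C\Gamma}$. It allows every $s\le cN$ and $h\ge C/\sqrt N$ (Theorem 1).
2. RESPIRE tolerates $cN/\mu$ outliers with amplification $2$ (Theorem 2).
3. Every estimator amplifies noise by at least $ce^{c\Gamma}$ when $s\ge C/h$ and $C\log N\le k\le sh^2N$ (Theorem 3).
4. If the covariates are only assumed bounded, the number of tolerable outliers is of the order of the $s$-th eigenvalue of the kernel matrix (Theorem 4).

**Key Takeaways.**

1. With random covariates, the breakdown point rises from order $N^{-1/2}$ to the optimal value $1/2$, and the admissible rank rises from sub-logarithmic to linear.
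2. In the parameter range of [1], RESPIRE already withstands order $N(\log\log N/\log N)^2$ outliers. With $\sqrt N$ outliers it can handle ranks of order $N^{1/4}$.
3. Up to constants in the exponent, the worst attack corrupts the readings at one end of the temperature range. At a given rank, a narrower kernel limits the damage.

## 2 Related Work

The closest results are the theorem of [1] and the analysis of the APIS method by Mukhoty, Dutta and Kar [2], on which it rests. The same alternation of projection and hard thresholding was studied for linear regression in [3]. The contraction argument in Theorem 2 comes from this line of work, and our contribution there is the leverage bound. Minimax rates for contaminated non-parametric regression are known for smoothness classes [4, 5] and for bounded star-shaped classes [6]. These concern bounded classes and stochastic noise. We consider an unbounded, data-dependent eigenspace and arbitrary noise.

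Kane, Karmalkar and Price [7] fit polynomials under any rate below $1/2$ of *randomly placed* outliers, and we borrow their idea of repeatedly refitting the residual. Our local decoder uses the error locators of Welch and Berlekamp [8], in the general form due to Pellikaan [9]. Bouland et al. [10] gave a noise-tolerant univariate version using an NP oracle. Quek [11] gave a polynomial-time version with amplification $(10/\delta)^{2N}$ on $N$ nodes that are $\delta$-separated. We need an exponent proportional to the local degree and independent of the number of nodes. To get it, we decode small groups and select among them by least median of squares [12]. The vertex-counting argument of Lemma 3 is in the style of scenario optimization [13].

For the Gaussian kernel, earlier work bounds Fourier leverage scores [14], the growth of population eigenfunctions [15], and the entries of trailing eigenvectors under regularity hypotheses [16]. Our eigenvalue estimates adapt standard arguments based on approximation [17] and on separated nodes [18, Ch. 12]. Lemma 2 follows the classical Landau–Kolmogorov method. We know of no earlier result giving the sharp trade-off among $k$, $s$, $h$ and noise amplification for kernel eigenspaces.

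## 3 Problem Setting

**Model.** There are $N$ timestamps, with independent variables $x_i\in[-R,R]^d$ and distinct auxiliary variables $z_i\in[0,1]$. Let $u_i=(1,x_i)$ and $B^2=1+dR^2$. For $h\in(0,1]$ put
$$\mathcal K(z,z')=e^{-(z-z')^2/h^2},\qquad G_{ij}=\mathcal K(z_i,z_j),\qquad F_{ij}=\langle u_i,u_j\rangle G_{ij}.$$
For $d=2$, this is the matrix $F=G+X_1GX_1+X_2GX_2$ of [1]. We have $F\succeq G\succ0$. Eigenvalues $\lambda_j$ are listed in decreasing order. For $1\le s<N$, let $V$ be the span of the top $s$ eigenvectors of $F$, and let $P$ be the orthogonal projection onto $V$.

**Problem Statement.** We observe
$$y=y^*+b+e^*,\qquad y^*=F\beta^*,\quad\beta^*\in V,\quad\|b\|_0\le k.$$
An estimate $\hat y\in V$ gives the model $\hat\beta=F^{-1}\hat y$, which satisfies
$$\|\hat\beta-\beta^*\|_2\le\|\hat y-y^*\|_2/\lambda_s(F).\tag{1}$$
For given covariates, the *optimal amplification* $A^*$ is the infimum of all $A$ for which some estimator and some finite $\epsilon$ satisfy $\|\hat y-y^*\|_2\le\epsilon+A\|e^*\|_2$ for all $(y^*,b,e^*)$. If $2k\ge N$ then $A^*=\infty$, because every vector of $V$ is a difference of two $k$-sparse vectors.

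**Parameters.** Define
$$\sigma=\max\{s,\lceil1/h\rceil\},\qquad\tau=\min\{1,\sigma h^2\},\qquad\mu=\sigma^2\tau,\qquad\Gamma=\sqrt{\frac{\mu k}N}+\Big(\frac k{Nh}\Big)^2.$$
The proofs also use $n=\sigma\tau\ge1$ and $\chi=\max\{1,\sigma h^2\}$. Note that
$$\mu=n^2/\tau\ge\sigma\ge1/h,\qquad\tau^2/h^2=n/\chi.\tag{2}$$
Positive constants $C,c$ may change from line to line. They depend only on $d,R$ and the numbers $\kappa,\gamma$ introduced below. For a scalar or vector-valued function, $\|f\|$ denotes the $L^2[0,1]$ norm.

**Standard Facts.** Let $\mathcal H$ be the RKHS of $\mathcal K$ on $\mathbb R$. By [18, Thm. 10.12], $\|f\|_{\mathcal H}^2=\frac1{2\pi}\int|\hat f|^2/\hat{\mathcal K}$, where $\hat{\mathcal K}(\omega)=\sqrt\pi\,he^{-h^2\omega^2/4}$. Plancherel's theorem, together with $t^je^{-t}\le j!$ and $j!\ge(j/e)^j$, gives
$$\frac{\|f^{(j)}\|}{j!}\le\sqrt{2h}\,\Big(\frac{4e}{h^2j}\Big)^{j/2}\|f\|_{\mathcal H}\qquad(j\ge1).\tag{3}$$
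By the explicit orthonormal basis of [19],
$$f(z)=e^{-(z-z_0)^2/h^2}\sum_jp_j(z-z_0)^j\quad\Longrightarrow\quad\|f\|_{\mathcal H}^2=\sum_jp_j^2\,j!\,(h^2/2)^j.\tag{4}$$
The map $\Phi:\mathcal H^{d+1}\to\mathbb R^N$ given by $(\Phi f)_i=\langle u_i,f(z_i)\rangle$ satisfies $\Phi\Phi^*=F$.

Split $[0,1]$ into intervals $I$ of equal length $\ell$, and let $p_I$ be the Taylor polynomial of $f$ of degree less than $j$ at the left end of $I$. The integral form of the remainder and Cauchy–Schwarz give
$$\Big(\sum_I\ell\sup_I|f-p_I|^2\Big)^{1/2}\le\frac{\ell^j\|f^{(j)}\|}{(j-1)!}\le(2\ell)^j\frac{\|f^{(j)}\|}{j!}.\tag{5}$$

Finally, equip a box $\Omega\subset\mathbb R^{d+1}$ with its uniform probability measure. The Remez inequality of Brudnyi and Ganzburg [20] says that a nonzero polynomial $W$ of total degree at most $\Delta$, where $\Delta\ge1$, satisfies
$$\operatorname{meas}\{|W|\le\theta^\Delta\|W\|_\infty\}\le4(d+1)\theta\qquad(0<\theta<1).\tag{6}$$
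Apply this with $\theta=1/(16(d+1))$ to two such polynomials $W,E$. Both exceed their thresholds on at least half of $\Omega$, so
$$\|W\|_\infty\|E\|_\infty\le C^\Delta\|WE\|_{L^2(\Omega)}.\tag{7}$$

## 4 CLEAR: Cell-wise Location of Errors And Re-projection

CLEAR rests on two observations. An interval holding several times $k$ points has an uncorrupted majority, whatever the adversary does. On such an interval, vectors of $V$ are very close to polynomials of degree $O(1+\Gamma)$. Decoding polynomials amplifies errors exponentially in the degree, but the approximation error falls faster than that.

**Training Algorithm.** Let $\mathcal P_{a,D}$ be the space of polynomials of degree less than $a$ in each coordinate of $x$ and less than $D$ in $z$. Its dimension is $a^dD$. Write $\xi_i=(x_i,z_i)$. Given $\gamma\in(0,1/4]$, set
$$q=\max\{1,\lfloor N/(8k)\rfloor\},\quad D=\lceil L(1+\Gamma)\rceil,\quad a=\lceil4(d+1)/\gamma\rceil,\quad m=2a^{d+1}D,$$
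where the constant $L$ is fixed in Lemma 5. Split $[0,1]$ into $q$ *cells* of length $\ell=1/q\le16k/N$.

> **(a) CLEAR Training.** Start from $\hat y^0=0$. For $t=0,1,\dots$:
> 1. In each cell $I$, run the decoder (b) on the residuals $r=y-\hat y^t$ to get $\hat W_I$.
> 2. Set $w_i=\hat W_I(\xi_i)$ for $z_i\in I$, and $\hat y^{t+1}=\hat y^t+Pw$.
>
> **(b) Local Decoder.** The input is $M$ pairs $(\xi_i,r_i)$ with $\xi_i\in\Omega=[-R,R]^d\times I$.
> 1. Form $\lfloor M/m\rfloor$ disjoint groups of $m$ points, in order of their indices.
> 2. In each group, minimize $\sum_i(Q(\xi_i)-r_iE(\xi_i))^2$ over $Q\in\mathcal P_{a+1,(a+1)D}$ and $E\in\mathcal P_{a,aD}$ with $\|E\|_{L^2(\Omega)}=1$.
> 3. The group's candidate is the $W'\in\mathcal P_{2,D}$ minimizing $\|Q-W'E\|_{L^2(\Omega)}$.
> 4. Return the candidate whose $\lceil M/2\rceil$-th smallest absolute residual over the whole cell is least.
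>
> **(c) RESPIRE Training.** Start from $\hat b^0=0$. Set $\hat y^t=P(y-\hat b^t)$, and let $\hat b^{t+1}$ keep the $k$ entries of $y-\hat y^t$ of largest magnitude.

Eliminating $Q$ turns step 2 of (b) into a symmetric eigenvalue problem. Thus an iteration of CLEAR solves $O(N)$ least-squares and symmetric eigenvalue problems of size $O(N)$. As usual, we count these as exact polynomial-time operations.

Procedure (c) is RESPIRE with full correction. We read its fitting step as the projection used by APIS, whose analysis [1] invokes. A fixed ridge penalty would bias the fit even on clean data.

### 4.1 Breakdown Point Analysis

The analysis uses the following assumptions.

1. **Adversary.** The vectors $y^*,b,e^*$ may depend arbitrarily on the covariates and on each other. The covariates are not corrupted.
2. **Auxiliary covariates.** The pairs $(x_i,z_i)$ are i.i.d., and $z_i$ is uniform on $[0,1]$.
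3. **Independent covariates.** Given $z_i$, the vector $x_i\in[-R,R]^d$ has a density bounded by $\kappa$.

Randomness of the $x_i$ is our addition to the hypotheses of [1]. Assumption 3 permits dependence on $z$. It holds, for example, when the potentials include an independent fluctuation with bounded density.

**Theorem 1.** *Fix $\gamma\in(0,1/4]$. There are constants $L,C_0,C,c$ such that the following holds whenever*
$$C_0(\Gamma+\log N)\le k\le(1/2-\gamma)N.$$
*With probability at least $1-e^{-ck}$, simultaneously for all $y^*\in V$, all $k$-sparse $b$, all $e^*$ and all $t\ge0$, the iterates of CLEAR satisfy*
$$\|\hat y^t-y^*\|_2\le2^{-t}\|y^*\|_2+Ce^{C\Gamma}\|e^*\|_2.$$

Here $k$ is only an upper bound on the number of outliers, so smaller attacks are covered too. Since $\Gamma\le\sigma+h^{-2}$, we may take $k=\lfloor(1/2-\gamma)N\rfloor$ for all $s\le cN$ and $h\ge C/\sqrt N$.

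*Proof.* The supporting lemmas are proved at the end of this section. The constant $A\ge1$ of Lemma 4 is fixed first, then $L$, and then $C_0$.

The hypothesis gives $\mu\le kN/C_0^2$ and $k\le N^2h^2/C_0$. Whether $\mu=\sigma^2$ or $\mu=\sigma^3h^2$, it follows that $\sigma\le N/C_0$. Let $M_I$ be the number of points in cell $I$. Let $\mathcal G$ be the event that

- the conclusion of Lemma 1 holds,
- $N\ell/2\le M_I\le2N\ell$ for every cell, and
- the conclusions of Lemma 4 hold in every cell.

If $q=1$, the second item is automatic. Otherwise $N\ell\ge8k$, and by Chernoff's bound it fails with probability at most $2Ne^{-k}$. In both cases it implies $k\le(1/2-\gamma)M_I$, and hence $M_I\ge2k\ge4m/\gamma$ for large $C_0$. Conditional on the assignment of indices to cells, the points in a cell are i.i.d., with density at most $\kappa(2R)^d$ relative to the uniform measure on its box. So Lemma 4 applies, and a union bound gives $\Pr(\mathcal G)\ge1-e^{-ck}$.

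Assume $\mathcal G$ and put $v=y^*-\hat y^t\in V$. Lemma 5 provides a cell-wise polynomial vector $\tilde v$ with $\|v-\tilde v\|_2\le\|v\|_2/(4A^D)$. The residual equals $\tilde v+b+\zeta$, where $\zeta=v-\tilde v+e^*$. Squaring Lemma 4(b) and summing over all points gives $\|w-\tilde v\|_2\le A^D\|\zeta\|_2$. Therefore
$$\|y^*-\hat y^{t+1}\|_2=\|P(v-w)\|_2\le(1+A^D)\|v-\tilde v\|_2+A^D\|e^*\|_2\le\tfrac12\|v\|_2+A^D\|e^*\|_2.$$
Iterating proves the claim, since $2A^D\le Ce^{C\Gamma}$. ∎

**Comparison with [1].** Take $s$ and $h$ in the range of [1], and let $k=\lfloor\alpha N\rfloor$. Then $\Gamma\le o(\log N)+\alpha^2/h^2$. So $Ce^{C\Gamma}\le N^{1/4}$ for large $N$ throughout that range if $\alpha$ is a small enough constant, and for every fixed $\alpha<1/2$ if $h^{-2}=o(\log N)$.

To tolerate $k'\asymp\sqrt N$ outliers, the proof in [1] requires $\lambda_s(F)$ to exceed three times the norm of every $k'\times k'$ principal submatrix of $F$. Some $k'$ points lie in an interval of length $h$, so this forces $\lambda_s(F)\ge3k'/e$. On these instances, (1) improves the multiplier $7$ to $O(N^{-1/4})$, while the number of outliers grows from order $\sqrt N$ to $\alpha N$.

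**Theorem 2.** *Suppose $\mu\le cN/\log N$. With probability at least $1-e^{-cN/\mu}$, we have $\max_iP_{ii}\le C\mu/N$. On this event, for all $k\le cN/\mu$ and all $(y^*,b,e^*)$, the iterates of RESPIRE satisfy*
$$\|\hat y^t-y^*\|_2\le8^{-t}\|b\|_2+2\|e^*\|_2.\tag{8}$$

*Proof.* Consider the event $\mathcal G$ for $\gamma=1/4$ and the budget $k_0=\lfloor N/(4\mu)\rfloor$. By (2), the corresponding $\Gamma$ is at most $1$. So the hypothesis of Theorem 1 holds and $D\le C$. Lemma 5 gives
$$P_{ii}=\max_{0\ne v\in V}v_i^2/\|v\|_2^2\le C/k_0\le C\mu/N.$$

We now show that (8) holds whenever $\max_iP_{ii}\le1/(32k)$. In that case any $2k$ columns of $P$ form a matrix of norm at most $1/4$. Since $P=P^\top P$, any submatrix with at most $2k$ rows and $2k$ columns has norm at most $1/16$. The residual is
$$r=y-\hat y^t=b-P(b-\hat b^t)+(I-P)e^*.$$
Let $U$ be the union of the supports of $b$ and $\hat b^{t+1}$. As $\hat b^{t+1}$ is a best $k$-sparse approximation of $r$, we have $\|(\hat b^{t+1}-r)_U\|_2\le\|(b-r)_U\|_2$. Hence
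$$\|\hat b^{t+1}-b\|_2\le2\|(r-b)_U\|_2\le\tfrac18\|\hat b^t-b\|_2+2\|e^*\|_2.$$
Thus $\|\hat b^t-b\|_2\le8^{-t}\|b\|_2+\frac{16}7\|e^*\|_2$. Finally, $\|\hat y^t-y^*\|_2\le\frac14\|\hat b^t-b\|_2+\|e^*\|_2$. ∎

**Lemma 1 (eigenvalues).** *There is an absolute constant $C_1\ge1$ such that, if $\sigma\le N/128$, then with probability at least $1-e^{-N/4}$,*
$$\lambda_s(F)\ge\lambda_\sigma(G)\ge Nh(C_1\chi)^{-n}.$$

*Proof.* Split $[0,1]$ into $32\sigma$ equal bins, and call a bin heavy if it holds at least $N/(128\sigma)$ points. If fewer than $8\sigma$ bins are heavy, then some quarter of the bins holds at least $3N/4$ points. By Hoeffding's inequality this has probability at most $2^{32\sigma}e^{-N/2}\le e^{-N/4}$.

Otherwise, taking every eighth heavy bin gives $\sigma$ bins whose centres satisfy $|t_l-t_j|\ge|l-j|/(4\sigma)$. The sample contains at least $N/(128\sigma)$ disjoint tuples $(\zeta_1,\dots,\zeta_\sigma)$ with one point from each of these bins. For each tuple, $|\zeta_j-t_j|\le1/(64\sigma)$, and both $|\zeta_l-t_j|$ and $|\zeta_l-\zeta_j|$ are at least $|l-j|/(8\sigma)$. By the max-min principle, it suffices to find a $\sigma$-dimensional subspace of $\mathcal H$ on which every tuple satisfies
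$$\sum_lf(\zeta_l)^2\ge\sigma h(C\chi)^{-n}\|f\|_{\mathcal H}^2.\tag{9}$$

*Case $\sigma h^2\ge1$.* Here $n=\sigma$ and $\chi=\sigma h^2$. Take $f=p(z)e^{-z^2/h^2}$ with $\deg p<\sigma$. Lagrange interpolation gives
$$\sum_j|p_j|\le\max_l|p(\zeta_l)|\sum_{l=1}^\sigma\frac{(16\sigma)^{\sigma-1}}{(l-1)!(\sigma-l)!}\le(32e)^\sigma e^\sigma\max_l|f(\zeta_l)|.$$
By (4), $\|f\|_{\mathcal H}^2\le\chi^\sigma(\sum_j|p_j|)^2$. Since $\sigma h\le2^\sigma$, this proves (9).

*Case $\sigma h^2<1$.* Here $n=\sigma^2h^2$ and $\chi=1$. Take $f=\sum_j\alpha_j\psi_j$, where $\psi_j(z)=\operatorname{sinc}^2(32\sigma(z-t_j))$ and $\operatorname{sinc}t=(\sin t)/t$. The matrix $(\psi_j(\zeta_l))$ has diagonal entries at least $0.9$, and its off-diagonal row and column sums are at most $\pi^2/48$. So $\sum_lf(\zeta_l)^2\ge c\|\alpha\|_2^2$.

Also $\sum_j\psi_j\le C$ on $\mathbb R$ and $\int\psi_j\le C/\sigma$, so Cauchy–Schwarz gives $\int_{\mathbb R}f^2\le C\|\alpha\|_2^2/\sigma$. The spectrum of $f$ lies in $[-64\sigma,64\sigma]$. Hence $\|f\|_{\mathcal H}^2\le Ce^{1024n}\|\alpha\|_2^2/(\sigma h)$, which proves (9). ∎

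The next lemma shows that an exponentially large RKHS norm still permits polynomial bounds on low-order derivatives.

**Lemma 2 (a Markov inequality).** *For $f\in\mathcal H^{d+1}$, put $\nu=\sqrt h\,(C_1\chi)^{-n/2}\|f\|_{\mathcal H}$. Then for all $j\ge1$,*
$$\frac{\|f^{(j)}\|}{j!}\le\Big(\frac{C\mu}{j^2}+\frac C{h\sqrt j}\Big)^j(\|f\|+\nu).$$

*Proof.* We first show that a polynomial $p$ of degree less than $J$, on an interval $I$ of length $\omega$, satisfies
$$\|p^{(j)}\|_{L^2(I)}\le\frac{(2J^2/\omega)^j}{j!}\|p\|_{L^2(I)}.\tag{10}$$
By scaling, take $I=[-1,1]$. The Legendre polynomials satisfy $\int\mathsf L_l^2=1/(l+\frac12)$ and $|\mathsf L_l^{(i)}(\pm1)|\le(l+\frac12)^{2i}/(2^ii!)$. Integrating by parts $j$ times and using $\int\mathsf L_l\mathsf L_l^{(2j)}=0$, we get
$$\int(\mathsf L_l^{(j)})^2\le2\sum_{i<j}\frac{(l+\frac12)^{4j-2}}{2^{2j-1}\,i!\,(2j-1-i)!}=\frac{(l+\frac12)^{4j-2}}{(2j-1)!}.$$
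So the squared Hilbert–Schmidt norm of $p\mapsto p^{(j)}$ is at most
$$\sum_{l<J}\frac{(l+\frac12)^{4j-1}}{(2j-1)!}\le\frac{J^{4j}}{4j\,(2j-1)!}\le\frac{J^{4j}}{j!^2}.$$
This proves (10).

Now let $J=\lceil4eC_1n\rceil$, and split $[0,1]$ into equal intervals of length $\omega\in[\tau/2,\tau]$. On each interval $I$, let $p$ be the Taylor polynomial of $f$ of degree less than $J$ at the left end. For $0\le j\le J$, Young's convolution inequality gives
$$\|(f-p)^{(j)}\|_{L^2(I)}\le\frac{\omega^{J-j}}{(J-j)!}\|f^{(J)}\|_{L^2(I)}\le\frac{(2J^2/\omega)^j}{j!}\cdot\frac{\omega^J}{J!}\|f^{(J)}\|_{L^2(I)}.$$
Combining this with (10) and summing over the intervals,
$$\|f^{(j)}\|\le\frac{(2J^2/\omega)^j}{j!}\Big(\|f\|+\frac{2\omega^J}{J!}\|f^{(J)}\|\Big).$$
By (2) and (3),
$$\frac{\omega^J}{J!}\|f^{(J)}\|\le\sqrt2\,(C_1\chi)^{n/2}\Big(\frac{4en}{\chi J}\Big)^{J/2}\nu\le\sqrt2\,\nu.$$
Since $J^2/\omega\le C\mu$, the lemma follows for $j\le J$.

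For $j>J$, put $r=j/n\ge2$. By (3),
$$\|f^{(j)}\|/j!\le\big(C\chi^{1/(2r)}/(h\sqrt j)\big)^j\nu.$$
If $\chi\le e^r$, this suffices. If $\chi>e^r$, then (2) gives
$$\frac{\chi^{1/(2r)}}{h\sqrt j}=\frac{\chi^{1/(2r)}}{\tau\sqrt{\chi r}}\le\frac{e^{-r/4}}\tau\le\frac C{\tau r^2}=\frac{C\mu}{j^2}.\qquad∎$$

In Lemmas 3 and 4, the points $\xi_1,\dots,\xi_M$ are i.i.d. in a box $\Omega=[-R,R]^d\times I$, with density at most $\kappa'=\kappa(2R)^d$ relative to its uniform measure. Sup norms are taken over $\Omega$.

**Lemma 3 (norming sets).** *Let $\mathcal P$ be a $p$-dimensional space of polynomials of total degree at most $\Delta$, where $\Delta\ge1$. With probability at least $1-e^{-M}$, every $U\subseteq[M]$ with $|U|\ge p+\gamma M/4$ and every $W\in\mathcal P$ satisfy $\|W\|_\infty\le C^\Delta\max_{i\in U}|W(\xi_i)|$.*

*Proof.* The zero set of a nonzero polynomial is null. So almost surely, interpolation from $\mathcal P$ at any $p$ of the points has a unique solution. Suppose the claim fails for $U$. Then the bounded polytope $\{W:|W(\xi_i)|\le1\text{ for }i\in U\}$ has a vertex $W$ with $\|W\|_\infty>C^\Delta$. This vertex interpolates signs $\pm1$ on some $U_0\subset U$ of size $p$.

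There are at most $4^M$ choices of $U$, $U_0$ and the signs. Fix one, and condition on the points in $U_0$, which determine $W$. If $\|W\|_\infty>C^\Delta$, then by (6) each point of $U\setminus U_0$ independently satisfies $|W(\xi_i)|\le1$ with probability at most $4(d+1)\kappa'/C$. The failure probability is thus at most $4^M(4(d+1)\kappa'/C)^{\gamma M/4}$, which is at most $e^{-M}$ for large $C$. ∎

**Lemma 4 (local decoding).** *There is a constant $A\ge1$, independent of $D$ and $M$, such that if $M\ge4m/\gamma$, the following hold with probability at least $1-2e^{-\gamma M/8}$.*

*(a) For all $W\in\mathcal P_{2,D}$ and all $U$ with $|U|\ge\gamma M/2$, we have $\|W\|_\infty\le A^D\max_{i\in U}|W(\xi_i)|$.*

*(b) Whenever $r_i=W(\xi_i)+b_i+\zeta_i$ with $W\in\mathcal P_{2,D}$ and $\|b\|_0\le(1/2-\gamma)M$, the decoder returns $\hat W$ with $\|\hat W-W\|_\infty\le A^D\|\zeta\|_2/\sqrt M$.*

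*Proof.* All polynomials involved have total degree at most $CD$. Since $\dim\mathcal P_{2,D}\le m\le\gamma M/4$, Lemma 3 gives (a), with a factor $C^D$.

Call a group *regular* if the conclusion of Lemma 3 holds for its $m$ points and the space $\mathcal P_{a+1,(a+1)D}$. The groups are independent. So at most $\gamma M/(4m)$ of them are irregular, except with probability $2^{M/m}e^{-\gamma M/4}\le e^{-\gamma M/8}$. The rest of the proof is deterministic. Put $\delta=\|\zeta\|_2/\sqrt M$.

*A good group exists.* There are at least $(1-\gamma/4)M/m$ groups. At most $\frac{1-2\gamma}{1-\gamma}\cdot\frac Mm\le(1-\gamma)\frac Mm$ of them contain more than $(1-\gamma)m/2$ outliers. At most $\gamma M/(4m)$ of them have $\sum\zeta_i^2>4m\delta^2/\gamma$. Hence some regular group has neither defect.

*Its candidate is accurate.* This group has fewer than $m/2=\dim\mathcal P_{a,aD}$ outliers, so some $E^*\in\mathcal P_{a,aD}$ of unit $L^2$ norm vanishes on all of them. The pair $(WE^*,E^*)$ is feasible in step 2. Let $(Q,E)$ be the minimizer. By (7), both $E$ and $E^*$ have sup norm at most $C^D$, so the optimal value is at most $C^D\delta^2$. At each uncorrupted point of the group,
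$$|(Q-WE)(\xi_i)|\le|Q(\xi_i)-r_iE(\xi_i)|+|\zeta_iE(\xi_i)|\le C^D\delta.$$
There are at least $(1+\gamma)m/2$ such points. Moreover, $Q-WE$ lies in $\mathcal P_{a+1,(a+1)D}$, whose dimension is $(1+1/a)^{d+1}m/2\le(1+\gamma/2)m/2$. Regularity therefore gives $\|Q-WE\|_\infty\le C^D\delta$. The group's candidate $W_0$ satisfies
$$\|(W_0-W)E\|_{L^2(\Omega)}\le2\|Q-WE\|_{L^2(\Omega)}.$$
By (7) and $\|E\|_\infty\ge1$, we get $\|W_0-W\|_\infty\le C^D\delta$.

*The selected candidate is accurate.* Call a point clean if $b_i=0$ and $|\zeta_i|\le\delta\sqrt{2/\gamma}$. At least $(1+\gamma)M/2$ points are clean, and $W_0$ has residual at most $C^D\delta$ on them. So $\hat W$ has residual at most $C^D\delta$ on at least $M/2$ points, of which at least $\gamma M/2$ are clean. On these points $|\hat W-W|\le C^D\delta$. Applying (a) and taking $A$ large proves (b). ∎

**Lemma 5 (local approximation).** *If the constant $L$ is large enough, the following holds on the event $\mathcal G$. For every $v\in V$ there are polynomials $W_I\in\mathcal P_{2,D}$ such that the vector defined by $\tilde v_i=W_I(\xi_i)$ for $z_i\in I$ satisfies $\|v-\tilde v\|_2\le\|v\|_2/(4A^D)$. Moreover, $\|v\|_\infty\le CA^D\|v\|_2/\sqrt k$.*

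*Proof.* Normalize $\|v\|_2=\sqrt N$, and put $f=\Phi^*F^{-1}v$. Then $v=\Phi f$ and $\|f\|_{\mathcal H}^2=v^\top F^{-1}v\le N/\lambda_s(F)$. By Lemma 1, the quantity $\nu$ of Lemma 2 is at most $1$.

Let $p_I$ be the Taylor polynomial of $f$ of degree less than $D$ at the left end of the cell $I$, and let $W_I(x,z)=\langle(1,x),p_I(z)\rangle$. Define
$$\mathcal E^2=\sum_I\ell\sup_I|f-p_I|^2,\qquad\mathcal S^2=\sum_I\ell\sup_I|f|^2\ge\|f\|^2.$$
No constant $C$ below depends on $L$. Since $\ell\le16k/N$, we have $\mu\ell\le16\Gamma^2$ and $\ell/h\le16\sqrt\Gamma$. So (5), Lemma 2 and $M_I\le2N\ell$ give, with $\rho=C/\sqrt L$,
$$\mathcal E\le\rho^D(\mathcal S+1),\qquad\|v-\tilde v\|_2\le C\sqrt N\,\mathcal E.\tag{11}$$

We next bound $\mathcal S$. Maximizing over $x$ shows that $\sup_I|p_I|\le C\|W_I\|_\infty$. Apply Lemma 4(a) to the $\lceil M_I/2\rceil$ points of the cell where $|\tilde v_i|$ is smallest. This gives
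$$\|W_I\|_\infty^2\le\frac{2A^{2D}}{M_I}\sum_{z_i\in I}\tilde v_i^2.$$
Using $M_I\ge N\ell/2$, we obtain, for a constant $C_2\ge1$,
$$\mathcal S\le\mathcal E+CA^D\|\tilde v\|_2/\sqrt N\le C_2A^D(\mathcal E+1).$$
If $C_2A\rho\le1/2$, substituting (11) yields $\mathcal S+1\le4C_2A^D$. Then (11) gives $\|v-\tilde v\|_2\le C(A\rho)^D\sqrt N$, which is at most $\sqrt N/(4A^D)$ for large $L$. Finally, $\|v\|_\infty\le B\mathcal S/\sqrt\ell$ and $N\ell\ge2k$. ∎

## 5 Optimality Results

**A Two-point Bound.** For every nonzero $v\in V$ and every $S\subseteq[N]$ with $|S|\le k$,
$$A^*\ge\|v\|_2/\|v_{S^c}\|_2.\tag{12}$$
Indeed, the observation $y=v_S$ arises both from $(y^*,b,e^*)=(0,v_S,0)$ and from $(v,0,-v_{S^c})$. Any admissible pair $(A,\epsilon)$ therefore has $\|v\|_2\le2\epsilon+A\|v_{S^c}\|_2$, and scaling $v$ up removes $\epsilon$. In particular, $A^*\ge1$.

**Attacking an Endpoint.** The next theorem needs no distributional assumption on the $x_i$.

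**Theorem 3.** *Suppose $C/h\le s<N$ and $C\log N\le k\le\tau N$. With probability at least $1-e^{-ck}$ over i.i.d. uniform $z_i$, every choice of $x_i\in[-R,R]^d$ has $A^*\ge ce^{c\Gamma}$.*

*Proof.* Here $\sigma=s$, and $n=\min\{s,s^2h^2\}$ exceeds a large constant. By (2), every $\alpha>0$ satisfies
$$\alpha^2/h^2\le(\alpha/\tau)^{3/2}\sqrt{\mu\alpha}.\tag{13}$$
Hence $\Gamma\le2\sqrt{\mu k/N}$. As $A^*\ge1$, we may assume $k\ge N/\mu$.

*Step 1: the trailing eigenvalues are small.* Put $q'=\lceil32e^2(d+1)/\tau\rceil$ and $J=\lfloor s/((d+1)q')\rfloor$. Since $n$ is large, we have $J\ge8$, $J\ge s/(2(d+1)q')$ and $cn\le J\le n$. It follows that $q'^2h^2J\ge16e^2\chi$.

Split $[0,1]$ into $q'$ equal intervals. Since $N/q'\ge ck$, each holds at most $2N/q'$ points, except with probability $e^{-ck}$. Consider the $f\in\mathcal H^{d+1}$ whose derivatives of order less than $J$ vanish at all $q'$ left endpoints. They form a subspace of codimension at most $s$. On this subspace, (3) and (5) give
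$$\|\Phi f\|_2^2\le4B^2Nh\Big(\frac{16e}{q'^2h^2J}\Big)^J\|f\|_{\mathcal H}^2.$$
By the min-max principle, $\lambda_{s+1}(F)\le4B^2Nh(e\chi)^{-J}$.

*Step 2: a test vector close to $V$.* Let $t=\lfloor J/8\rfloor$, so that $cn\le t\le n/8$. We use the Fejér polynomial
$$\phi(\omega)=\prod_{j=1}^{t-1}\Big(1-\frac\omega{\sin^2(\pi j/t)}\Big),\qquad\phi(\sin^2\theta)=\Big(\frac{\sin t\theta}{t\sin\theta}\Big)^2,\qquad\phi(-\sinh^2\theta)=\Big(\frac{\sinh t\theta}{t\sinh\theta}\Big)^2.$$
The absolute values of its coefficients sum to $\phi(-1)\le6^t$. Let $z_*=c_1k/N$, with $c_1\le1/2$ fixed in Step 4, and put
$$g(z)=\phi\big((z-z_*)/\tau\big)\,e^{-(z-z_*)^2/h^2}.$$
By (2), (4) and $t\le n$, we have $\|g\|_{\mathcal H}^2\le(36\chi)^t\le(e\chi)^{J/2}$. Let $w=\Phi(g,0,\dots,0)=(g(z_i))_i$ and $v=Pw$. Since $\|(I-P)\Phi\|^2=\lambda_{s+1}(F)$ and $h\mu=n^{3/2}\chi^{1/2}$,
$$\|w-v\|_2^2\le CNh(e\chi)^{-J/2}\le CN/\mu\le Ck.\tag{14}$$

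*Step 3: $g$ is small to the right of $z_*$.* For $z\in[z_*,1]$ and $\omega=(z-z_*)/\tau$, we claim that $|g(z)|\le\min\{1,1/(t^2\omega)\}$. For $\omega\le1$, this follows from the sine formula. If $\omega>1$, then $\tau<1$ and $\chi=1$, so
$$|g(z)|\le(6\omega)^te^{-n\omega^2}\le e^{-n\omega^2/2}\le8/(n^2\omega^4)\le1/(t^2\omega).$$
Thus $\int_{z_*}^1g^2\le2\tau/t^2\le C/\mu$. The sum $\sum_iw_i^2\mathbf 1\{z_i\ge z_*\}$ has independent terms in $[0,1]$ and mean at most $Ck$. By Chernoff's bound it is at most $Ck$, for a larger $C$, except with probability $e^{-k}$.

*Step 4: $g$ is large near $0$.* Define $\theta>0$ by $\sinh^2\theta=z_*/(2\tau)\le1$, so that $\sinh\theta\le2\theta$. Then $t\theta\ge c_2\sqrt{\mu z_*}$, where $c_2$ does not depend on $c_1$. The polynomial $\phi$ is decreasing on the negative axis. So for $z\in[0,z_*/2]$, (13) gives
$$g(z)\ge\Big(\frac{\sinh t\theta}{2t\theta}\Big)^2e^{-z_*^2/h^2}\ge c\exp\big((c_2-c_1^{3/2})\sqrt{\mu z_*}\big).$$
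Choosing $c_1^{3/2}\le c_2/2$ makes this at least $ce^{c\Gamma}$.

Except with probability $2e^{-ck}$, the set $S=\{i:z_i<z_*\}$ has at most $k$ elements, and at least $c_1k/4$ points lie in $[0,z_*/2]$. With (14), we get $\|v\|_2\ge(ce^{c\Gamma}-C)\sqrt k$ and $\|v_{S^c}\|_2\le C\sqrt k$. Now (12) and $A^*\ge1$ finish the proof. ∎

A limit point of the iterates of CLEAR is an estimator with amplification $Ce^{C\Gamma}$. So wherever Theorems 1 and 3 both apply, with high probability,
$$ce^{c\sqrt{\mu k/N}}\le A^*\le Ce^{C\sqrt{\mu k/N}},\qquad\mu=\min\{s^2,s^3h^2\}.$$
The restriction $k\le\tau N$ is vacuous when $s\ge h^{-2}$. Also, $A^*$ is nondecreasing in $k$, and $\mu\tau=n^2$. It follows that if $sh\to\infty$ and $\mu\le cN/\log N$, then $A^*$ stays bounded exactly when $k=O(N/\mu)$. The outlier budget in Theorem 2 therefore has the optimal order.

**Arbitrary Covariates.** We now drop Assumption 3 and return to the setting of [1], with $d=2$ and $x_i\in[r,R]^2$ for fixed $0<r<R$. Constants here may depend on $r$.

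**Theorem 4.** *Fix any distinct $z_1,\dots,z_N\in[0,1]$.*

*(a) If $k\le\lambda_s(G)/(32B^2)$, then RESPIRE satisfies (8) for all $x_i\in[r,R]^2$.*

*(b) If $C\lambda_s(G)\le k\le Nh/51$, then some choice of $x_i\in[r,R]^2$ has $A^*\ge c\,10^k/N$.*

*Proof.* (a) This is essentially the criterion used in [1]. Since $P\preceq F/\lambda_s(F)$, we have $P_{ii}\le B^2/\lambda_s(G)\le1/(32k)$. The proof of Theorem 2 then applies.

(b) By pigeonhole, there is a set $S$ of $k$ indices with all $z_i$, $i\in S$, within $h/100$ of some real $z_0$. Let $t=\lfloor k/2\rfloor$, and let $\eta$ be a vertex of the polytope
$$\Big\{\eta\in[-1,1]^S:\ \sum_{i\in S}\eta_iz_i^j=0\ \text{ for }0\le j<t\Big\}.$$
At least $k/2$ of its entries are $\pm1$. Extend $\eta$ by zero and put $\Sigma=\operatorname{diag}(\eta)$. With $\bar x=(R+r)/2$ and $\delta=(R-r)/2$, choose $x_i=(\bar x+\delta\eta_i,\ \bar x-\delta\eta_i)$. Then
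$$F=(1+2\bar x^2)G+H,\qquad H=2\delta^2\Sigma G\Sigma.$$

Let $\lambda=\lambda_1(H)$, with unit eigenvector $w$, which is supported on $S$. We have $G_{ij}\ge0.9$ on $S\times S$, so testing with $\eta$ gives $\lambda\ge0.9\operatorname{tr}H\ge0.9\delta^2k$. Hence $\lambda_2(H)\le\lambda/9$, and Weyl's inequality gives $\lambda_{s+1}(F)\le B^2\lambda_s(G)+\lambda/9\le\lambda/2$. Since $(F-\lambda I)w=(1+2\bar x^2)Gw$ and $Gw=GHw/\lambda$,
$$\|(I-P)w\|_2\le2B^2\|Gw\|_2/\lambda\le C\|G\Sigma G\|_{\rm op}/k^2.$$

The $(i,j)$ entry of $G\Sigma G$ is $\sum_l\eta_l\psi(z_l)$, where $\psi(z)=\mathcal K(z_i,z)\mathcal K(z,z_j)$. This entire function is bounded by $e^2$ on the disc $|z-z_0|\le h$. By Cauchy's estimates, its Taylor polynomial of degree less than $t$ at $z_0$ has error at most $8\cdot100^{-t}$ at the points of $S$. The weights $\eta$ annihilate that polynomial, so each entry is at most $80k\,10^{-k}$ in absolute value.

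Thus $\|(I-P)w\|_2\le\varepsilon:=CN10^{-k}$. The vector $v=Pw$ has $\|v\|_2\ge1-\varepsilon$ and $\|v_{S^c}\|_2\le\varepsilon$. By (12) and $A^*\ge1$, we conclude that $A^*\ge1/(2\varepsilon)$. ∎

To interpret this, take uniform $z_i$, fixed $h$, and $s\sim\theta\log N/\log\log N$ with $0<\theta<1$. Expanding $\mathcal K$ in the basis of (4) and bounding the trace of the tail gives $\lambda_s(G)\le N(2/h^2)^{s-1}/(s-1)!$. Together with Lemma 1, this shows that $\lambda_s(G)=N^{1-\theta+o(1)}$ with high probability. So the threshold for arbitrary bounded covariates is $k=N^{1-\theta+o(1)}$. The obstruction also applies to estimating $\beta^*$, because $\|F\|_{\rm op}\le B^2N$. In particular, the exponent $1/2$ of [1] is optimal under its own hypotheses at $\theta=1/2$, and the constant implicit in its bound on $s$ cannot exceed $1/2$.

## 6 Conclusion

With non-degenerate random covariates, the semi-parametric calibration model can be recovered in polynomial time from any fixed fraction of adversarial outliers below one half, at ranks up to linear in the sample size. The unavoidable cost in noise sensitivity is exponential in $\sqrt{\mu k/N}$. CLEAR attains this cost, and RESPIRE attains the optimal outlier budget for bounded cost. With arbitrary bounded covariates, the eigenvalue condition of earlier work is necessary up to constants.

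Several questions remain. Our lower bound is not known to match the upper bound when $s<C/h$ or $k>sh^2N$. The constants in CLEAR are large, and we have not studied its behaviour in finite precision or on field data. It would also be useful to extend the analysis to the Matérn kernels used in the experiments of [1], and to several auxiliary variables.
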